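# The Tradeoff between Battery Size and Power Margin in Sensor Networks with Wireless Energy Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station that charges one sensor node per time slot can keep a wireless sensor network (WSN) alive forever only if its power covers the total consumption. With finite batteries it may need an additional margin, because energy is lost by overflow. This paper determines that margin, up to polynomial factors, for one base station, constant channels and consumptions, and initially full batteries. Suppose that every battery stores $c$ charging pulses, with $1\le c<2$ fixed, and that no node needs more than a fraction $1/m$ of the slots. Then the worst-case margin needed for immortality is $e^{-mI(c)+O(\log m)}$, where $I$ is the large deviation rate of a sum of uniform random variables. The impossibility bound holds, with high probability, for small random perturbations of the loads. For such perturbed networks with equal batteries, comparable loads and total load very close to one, the same function gives the maximum lifetime on either side of the threshold. Achievability uses a randomized greedy algorithm. The converse rests on a hitting time bound for torus rotations, derived from the finite field Kakeya theorem.

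## I. INTRODUCTION

Wireless energy transfer (WET) can keep a sensor network in operation without battery replacement. The designer of such a network provides two resources: transmit power at the base station and storage at the nodes. A basic question is how much of one is needed, given the other.

Du, Fischione, and Xiao [1] studied a base station that points a sharp beam at one node in each slot. We call the energy that the node receives a *pulse*. Let $\rho$ be the fraction of slots needed to cover the consumption of all nodes. For batteries much larger than a pulse, [1] gives $\rho<1$ as a sufficient condition for immortality. For $\rho>1$ and infinite batteries, it shows that a greedy-based charging (GBC) algorithm maximizes the lifetime. General finite batteries are left to dynamic programming.

When a battery holds fewer than two pulses, a node can accept a whole pulse only during part of its discharge cycle. These periods collide across nodes, so some pulses must be sent early and partly wasted. The *power margin* $1-\rho$ has to pay for the waste. We show that the required margin is governed by

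$$I(c)=\sup_{\theta\ge0}\Big\{(c-1)\theta-\ln\frac{\sinh\theta}{\theta}\Big\},\qquad 1\le c<2. \tag{1}$$

Our contributions, all for initially full batteries, are the following.

- Consider networks of any size in which each battery holds $c$ pulses and each node needs at most a fraction $1/m$ of the slots. For large $m$, the worst-case margin $\delta^*(m,c)$ needed for immortality satisfies (Theorem 3)
$$m^{-10}e^{-mI(c)}\le\delta^*(m,c)\le 66\,m^4e^{-mI(c)} .$$
- For unequal loads and batteries of at least one pulse, we give an explicit probability that determines the margin of an individual network (Theorems 1 and 2). Sufficiency holds for every such network, and necessity holds with high probability after a small random perturbation of the loads. The bounds differ by at most 15 pulses of total storage, and by a factor polynomial in the network size and the battery duration.
- For perturbed networks of $N$ nodes with equal batteries $1<c<2$, loads within a fixed factor less than two, and $|\rho-1|\le N^{-10}$, we find the maximum lifetime on either side of a threshold $c^*$ (Theorem 4). Below the threshold it is $e^{NI(c)+O(\log N)}$. Above it, the lifetime is infinite if $\rho<1$ and asymptotic to $N(c-c^*)/(\rho-1)$ if $\rho>1$.

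Section II reviews earlier work. Section III gives the model and bounds the lifetime under any schedule. Section IV presents the algorithm and the matching results. Section V evaluates the bound, and Section VI concludes.

## II. RELATED WORKS

Perpetual operation with a mobile charger was studied in [2], where the route of the charger is the main concern. We use the static model of [1], in which only the order of the pulses is chosen.

The two ends of the range $1\le c\le2$ are well understood. For $c\ge2$ no margin is needed, by the chairman assignment theorem [3] or by proportionate fair scheduling [4]. The case $c=1$ is, apart from a boundary convention, pinwheel scheduling with real periods [5]. Fetik [6] recently showed that its worst-case margin is $m^{-1+o(1)}$. In particular, a margin $O(\log^3m/m)$ suffices for every $c\ge1$. The model of [1] also contains integer pinwheel scheduling, which is PSPACE-complete [7], so a simple exact test for all networks is not to be expected.

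Between these ends, storage plays the role of tolerated jitter. Tradeoffs between jitter and rate were given in [8]. The closest construction is that of Kempe, Schulman, and Tamuz [9], who space the visits to each item evenly, shift them by independent random phases, and match them to slots. Our achievability proofs use their idea, including a union bound over a common period, which is what permits an exponentially small margin. Our algorithm combines earliest deadline first scheduling [10], in the form used for bamboo trimming in [11], with random offsets as in [12]. Lemma 3 is the classical processor demand criterion [13], adapted to batteries.

For the converse, we borrow from the work of Ordentlich, Regev, and Weiss on lattice coverings [14]. They turn a covering of most of space into a full covering by a Kakeya bound for planes, which extends that of [15]. Their argument uses the invariant measure on lattices. We obtain the required randomness from the digits of a single rotation vector.

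To our knowledge, neither the optimal exponent for $1<c<2$ nor a matching converse was known.

## III. PROBLEM FORMULATION

### A. Network model

There are $N$ nodes. Node $i$ has a battery of size $B_i$, consumes $f_i>0$ per slot, and receives $\alpha_i>0$ from a pulse. As in [1],

$$E_i(t+1)=\min\{E_i(t)+\alpha_ix_i(t),B_i\}-f_i,$$

where $x_i(t)\in\{0,1\}$ and $\sum_ix_i(t)\le1$. A fixed routing tree only changes the numbers $f_i$, so it is covered as well.

Define the *level* $e_i=E_i/\alpha_i$, the *load* $u_i=f_i/\alpha_i$, and the *capacity* $c_i=(B_i-f_i)/\alpha_i$. Put $\rho=\sum_iu_i$ and $C=\sum_ic_i$. A full battery has level $c_i$ after one slot, whatever the schedule. Counting time from that moment,

$$e_i(0)=c_i,\qquad e_i(t+1)=\min\{e_i(t)+x_i(t)-u_i,\;c_i\}. \tag{2}$$

A schedule *survives to $T$* if $e_i(t)\ge0$ for all $i$ and all $t\le T$. The maximum lifetime $T^*$ is the supremum of such $T$ over all schedules, and the network is *immortal* if $T^*=\infty$.

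Unrolling (2) shows that survival means giving node $i$ at least $u_iL-c_i$ pulses in every $L$ consecutive slots. Hence larger batteries never hurt. For an integer $m\ge1$, define

$$\delta^*(m,c)=\sup\{1-\rho:\ T^*<\infty,\ u_i\le1/m\text{ and }c_i\ge c\text{ for all }i\},$$

where the supremum runs over networks with any number of nodes.

Write $\{y\}$ for the fractional part of $y$, and $y^+=\max\{y,0\}$. Let $U_1,\dots,U_N$ be independent and uniform on $[0,1)$. For an integer $n$, which will bound both $N$ and the duration of a full battery, put

$$F(z)=\Pr\Big(\sum_iU_i>z\Big),$$

$$G(\mathbf u,\mathbf c)=\max_{L\in\{1,\dots,n\}}\Pr\Big(\sum_i\lceil u_iL-c_i+U_i\rceil^+>L\Big),$$

$$P(\mathbf u,\mathbf c)=F\Big(\frac12\sum_ic_i\Big)+G(\mathbf u,\mathbf c). \tag{3}$$

*Remark 1:* Without overflow, the scheduler cannot influence the fractional parts of the levels. The two terms of (3) measure two dangers when these parts are uniform. The first is that they tie up more than half of the total storage. The second is that more than $L$ pulses fall due within $L$ slots.

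No converse in terms of $P$ can hold for every network. For example, round robin is immortal with zero margin when all $u_i=1/N$ and $c_i=1$. We therefore perturb the loads slightly.

*Definition 1:* Let $2\le N\le n$. Let $(\bar{\mathbf u},\mathbf c)$ be a network with total load $\rho\le2$ and $1\le c_i\le n\bar u_i$ for all $i$. Its *$n$-perturbation* has the same capacities and the loads

$$u_i=\bar u_i+\xi_i/n^3\quad(i<N),\qquad u_N=\rho-\sum_{i<N}u_i,$$

where the $\xi_i$ are independent and uniform on $[0,1)$.

The total load is unchanged, and $0\le\bar u_N-u_N<n^{-2}$. Throughout, $\Gamma=(2n)^9$.

### B. Hitting times of a random rotation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the supremum distance. We use the following published result.

*Kakeya bound* [14, Corollary 2.9(i)]: Let $p$ be prime and $D\ge3$. If $\mathcal K\subseteq\mathbb F_p^D$ contains a translate of at least a fraction $\eta$ of the two-dimensional subspaces, then $|\mathcal K|/p^D\ge\eta e^{-2D/p}$.

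The next lemma holds for all starting points at once, and its overhead is only polynomial in the dimension.

**Lemma 1:** Let $d,K\ge1$ be integers, let $p\ge d+2$ be prime, and let $A\subseteq\mathbb T^d$ be a Borel set of measure at least $\mu>0$. Let $\boldsymbol\zeta$ be uniform on $\mathbb T^d$. With probability at least $1-15/(K\mu)$, for every $\boldsymbol\psi\in\mathbb T^d$ there is an integer $0\le t<p^3K$ such that $\boldsymbol\psi+t\boldsymbol\zeta$ is at distance less than $2/p$ from $A$.

*Proof:* Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Let $\mathbf k_1,\mathbf k_3\in\mathbb F_p^d$ be the first and third base-$p$ digits of $\boldsymbol\zeta\in[0,1)^d$. Put $\boldsymbol\zeta_0=\boldsymbol\zeta-\mathbf k_1/p-\mathbf k_3/p^3$, and let $\boldsymbol\tau$ be an independent uniform point of $\mathbb T^d$. Then $\mathbf k_1,\mathbf k_3,\boldsymbol\zeta_0,\boldsymbol\tau$ are independent, and $p^3\boldsymbol\zeta_0\equiv p^3\boldsymbol\zeta$ is uniform on $\mathbb T^d$.

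Let $\mathcal K\subseteq\mathbb F_p^{d+2}$ consist of the triples $(j_1,j_2,\mathbf h)$ for which none of the points

$$\boldsymbol\tau+\mathbf h/p+(j_1+p^2j_2+p^3\ell)\boldsymbol\zeta_0,\qquad \ell=0,\dots,K-1,$$

lies in $A$. Fix a triple. Each of these points is uniform conditionally on $\boldsymbol\zeta_0$. The difference of two of them is a nonzero integer multiple of $p^3\boldsymbol\zeta_0$, so it is uniform too. The points are therefore pairwise independent. By Chebyshev's inequality, all of them miss $A$ with probability at most $1/(K\mu)$. Thus

$$\mathbb E\,|\mathcal K|/p^{d+2}\le1/(K\mu). \tag{4}$$

Condition on $\boldsymbol\zeta_0$ and $\boldsymbol\tau$, which determine $\mathcal K$. Call $(\mathbf k_1,\mathbf k_3)$ *bad* if, for some $\mathbf h$, the set $\mathcal K$ contains the plane

$$\{(j_1,j_2,\mathbf h+j_1\mathbf k_1+j_2\mathbf k_3):j_1,j_2\in\mathbb F_p\}. \tag{5}$$

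The $p^{2d}$ pairs give distinct directions, and the number of two-dimensional subspaces is

$$\frac{(p^{d+2}-1)(p^{d+1}-1)}{(p^2-1)(p-1)}\le2p^{2d}.$$

By the Kakeya bound, the fraction of bad pairs is at most $2e^2|\mathcal K|/p^{d+2}$. By (4), the actual pair is bad with probability at most $15/(K\mu)$.

Suppose that it is not bad. Write $\boldsymbol\psi=\boldsymbol\tau+\mathbf h/p+\mathbf r$ with $\mathbf r\in[0,1/p)^d$. Some point of (5) is outside $\mathcal K$. Hence, for some $t=j_1+p^2j_2+p^3\ell<p^3K$,

$$\boldsymbol\phi:=\boldsymbol\tau+(\mathbf h+j_1\mathbf k_1+j_2\mathbf k_3)/p+t\boldsymbol\zeta_0\in A.$$

Expanding $t\boldsymbol\zeta$ modulo one gives $\boldsymbol\psi+t\boldsymbol\zeta\equiv\boldsymbol\phi+\mathbf r+j_1\mathbf k_3/p^3$. The last two terms both lie in $[0,1/p)^d$. ■

### C. Upper bound on the lifetime

With little energy to waste, a scheduler cannot steer the levels away from a set of small but positive measure for long.

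**Lemma 2:** Consider an $n$-perturbation and a fixed Borel set $A\subseteq[0,1)^{N-1}$ of measure at least $\mu>0$. There is an integer $J\le\Gamma/\mu$ such that the following holds with probability at least $1-30/n$. Suppose that a schedule survives to $T$, where $(1-\rho)T\le1$. Then each interval $[t_0,t_0+J)$, with $t_0$ an integer in $[0,T-J]$, contains times $s,s'$ such that

$$e_i(s)\ge\phi_i-3/n,\qquad e_i(s')\le c_i-\phi_i'+3/n\qquad(i<N)$$

for some $\boldsymbol\phi,\boldsymbol\phi'\in A$.

*Proof:* Choose a prime $p\in[2n,4n]$. Put $K=\lceil n/\mu\rceil$, $H=n^3p^3K$ and $J=4n^2H$, so that $J\le\Gamma/\mu$. The vector $\boldsymbol\zeta=n^3(u_1,\dots,u_{N-1})$ is uniform modulo one. With probability at least $1-30/n$, the conclusion of Lemma 1 holds for both $\boldsymbol\zeta$ and $-\boldsymbol\zeta$. This event does not depend on the schedule.

Write (2) as $e_i(t+1)=e_i(t)+x_i(t)-u_i-w_i(t)$, where $w_i(t)\ge0$ is the overflow. The total level $S(t)=\sum_ie_i(t)$ satisfies

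$$S(t+1)\le S(t)+1-\rho-\sum_iw_i(t). \tag{6}$$

The total overflow before time $T$ is therefore at most $C+1\le4n$. Split $[t_0,t_0+J)$ into $4n^2$ blocks of length $H$. One block, starting at $t_1$ say, has overflow at most $1/n$. At each time $s=t_1+n^3t$ with $0\le t<p^3K$,

$$e_i(s)\equiv e_i(t_1)-t\zeta_i-W_i(s)\pmod 1,\qquad0\le W_i(s)\le1/n.$$

Apply Lemma 1 to $-\boldsymbol\zeta$ with $\psi_i=e_i(t_1)+1/n$. Since $2/p\le1/n$, we get a time $s$ and $\boldsymbol\phi\in A$ with $e_i(s)\equiv\phi_i-\eta_i$ and $0<\eta_i<3/n$ for all $i<N$. A nonnegative number congruent modulo one to a number $y<1$ is at least $y$. Hence $e_i(s)\ge\phi_i-3/n$.

Likewise, apply Lemma 1 to $\boldsymbol\zeta$ with $\psi_i=c_i-e_i(t_1)+2/n$. We get $c_i-e_i(s')\equiv\phi_i'-\eta_i'$ with $0<\eta_i'<3/n$. Since $c_i-e_i(s')\ge0$, the second inequality follows. ■

Define $\mathbf c^\uparrow$ by $c_i^\uparrow=c_i+4/n$ for $i<N$ and $c_N^\uparrow=c_N+10$. Its sum satisfies $C+10\le C^\uparrow\le C+14$.

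**Theorem 1:** Consider an $n$-perturbation.

(a) Fix $z<N$. With probability at least $1-30/n$, every integer $T$ with $2\Gamma/F(z)\le T\le T^*$ and $(1-\rho)T\le1$ satisfies

$$C\ge2z-9+(\rho-1)^+\big(T-2\Gamma/F(z)\big). \tag{7}$$

(b) Put $P^\uparrow=P(\mathbf u,\mathbf c^\uparrow)$. With probability at least $1-60/n$, if $P^\uparrow>0$ and $1-\rho\le P^\uparrow/(5\Gamma)$, then $T^*<5\Gamma/P^\uparrow$.

*Proof:* (a) The set $A=\{\boldsymbol\phi:\sum_{i<N}\phi_i>z-1\}$ has measure at least $F(z)$. Apply Lemma 2 to the first and the last $J$ slots before $T$. This gives times $s'<s$ with $T-2J\le s-s'\le T$ and

$$S(s')\le C-z+4,\qquad S(s)\ge z-4.$$

By (6), $2z-8-C\le(1-\rho)(s-s')$. The right side is at most $1$ if $\rho\le1$, and at most $-(\rho-1)(T-2J)$ otherwise. This proves (7).

(b) For $1\le L\le n$, let $A_L$ be the set of $\boldsymbol\phi\in[0,1)^{N-1}$ with

$$\sum_{i<N}\lceil\bar u_iL-c_i-3/n+\phi_i\rceil^++\lceil\bar u_NL-c_N-1\rceil^+>L. \tag{8}$$

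Choose $L$ to maximize the measure $\mu$ of $A_L$. This choice does not depend on the perturbation. We have $u_iL\le\bar u_iL+1/n$ for $i<N$, and $u_N\le\bar u_N$. A termwise comparison therefore gives $\mu\ge G(\mathbf u,\mathbf c^\uparrow)$.

Assume the event of (a) for $z=C^\uparrow/2$, if $F(z)>0$, and the event of Lemma 2 for $A_L$, if $\mu>0$. Suppose that a schedule survives to $T=\lceil4\Gamma/P^\uparrow\rceil\le5\Gamma/P^\uparrow$. By hypothesis, $(1-\rho)T\le1$.

Case i): $F(C^\uparrow/2)\ge P^\uparrow/2$. Then (7) gives $C\ge C^\uparrow-9$, which is false.

Case ii): $G(\mathbf u,\mathbf c^\uparrow)\ge P^\uparrow/2$. Then $T\ge2\Gamma/\mu\ge J+n$. Lemma 2 gives $s'<J$ and $\boldsymbol\phi\in A_L$ with $e_i(s')\le c_i-\phi_i+3/n$ for $i<N$. In the next $L$ slots, node $i$ needs at least $\lceil u_iL-e_i(s')\rceil^+$ pulses. For $i<N$ this is at least its term in (8), because $u_i\ge\bar u_i$. The same holds for node $N$, because $u_NL\ge\bar u_NL-1$ and $e_N(s')\le c_N$. More than $L$ pulses are thus needed in $L$ slots, which is impossible. ■

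## IV. SOLUTION METHOD

We now give an algorithm that matches Theorem 1, and then evaluate the resulting threshold.

### A. Solution for an individual network

The algorithm runs on virtual levels $y_i$, which start from random values and drain at rates $v_i\ge u_i$. It needs $O(N)$ arithmetic operations per slot and no feedback from the nodes.

**Algorithm 1** Randomized greedy charging

**Input:** capacities $c_i\ge1$ and virtual loads $v_i\ge u_i$.

1. Draw $U_i$ independently and uniformly from $[0,1)$. Set $y_i(0)=c_i-U_i$.
2. In slot $t$, call node $i$ *eligible* if $y_i(t)+1-v_i\le c_i$.
3. Charge an eligible node with the smallest $y_i(t)/v_i$. Stay idle if there is none.
4. Set $y_i(t+1)=y_i(t)+x_i(t)-v_i$ for all $i$, and repeat from Step 2.

Put $a_i(t)=\{c_i-U_i-v_it\}$ and $b_i(s)=\{U_i+v_is\}$. At a fixed time, each of the vectors $\mathbf a$ and $\mathbf b$ is uniform on $[0,1)^N$. For $L=t-s>0$, define

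$$D(s,t)=\sum_i\lceil v_iL-c_i+b_i(s)\rceil^+.$$

Call node $i$ *active* if $v_iL>c_i-1$. An inactive node contributes zero. For an active node the ceiling is nonnegative. Since $\lceil y\rceil=y+\{-y\}$,

$$D(s,t)=\sum_{i\text{ active}}\big(v_iL-c_i+a_i(t)+b_i(s)\big). \tag{9}$$

**Lemma 3:** If $D(s,t)\le t-s$ for all $0\le s<t\le T$, then Algorithm 1 survives to $T$.

*Proof:* By induction, $y_i(t)\le c_i$ and $y_i(t)\le e_i(t)$. Suppose that $y_j(t)<0$ for some $j$ and some $t\le T$. Call node $i$ *needy* at time $\tau\le t$ if $y_i(\tau)-v_i(t-\tau)<0$. This quantity increases by one with each pulse to $i$ and is otherwise constant. In particular, $j$ is needy at all times up to $t$.

Let $s\in[0,t]$ be minimal such that every slot $s,\dots,t-1$ charges a needy node. We claim that each node $i$ that is needy at $s$ has $y_i(s)>c_i-1$. For $s=0$ this holds by Step 1. For $s>0$, node $i$ was needy in slot $s-1$, in which no needy node was charged. Needy nodes have priority in Step 3, so $i$ was not eligible, which proves the claim.

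Applied to $j$, the claim shows that $s<t$. Also, $c_i-y_i(s)\equiv U_i+v_is$ modulo one, so the claim gives $y_i(s)=c_i-b_i(s)$. Such a node stops being needy after exactly $\lceil v_i(t-s)-c_i+b_i(s)\rceil$ pulses. All $t-s$ pulses went to needy nodes, and $j$ is still needy at $t$. Hence $D(s,t)>t-s$, a contradiction. ■

Define $\mathbf c^\downarrow$ by $c_i^\downarrow=c_i-1/n$.

**Theorem 2:** Consider any network with $2\le N\le n$ and $1\le c_i\le1+nu_i$ for all $i$.

(a) If $C\ge2z+(\rho-1)^+T$, then Algorithm 1 with $\mathbf v=\mathbf u$ survives to $T$ with probability at least $1-T\big(2F(z)+nG(\mathbf u,\mathbf c)\big)$.

(b) Let $\delta=1-\rho>0$, $q=\lceil n^2/\delta\rceil$ and $v_i=\lceil qu_i\rceil/q$. Then Algorithm 1 survives forever with probability at least $1-2n^3P(\mathbf u,\mathbf c^\downarrow)/\delta$.

*Proof:* (a) There are at most $Tn$ pairs $(s,t)$ with $L=t-s\le n$. Each has $D(s,t)>L$ with probability at most $G(\mathbf u,\mathbf c)$.

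For $L>n$ all nodes are active. Except with probability $2TF(z)$, all the sums $\sum_ia_i(t)$ for $1\le t\le T$ and $\sum_ib_i(s)$ for $0\le s<T$ are at most $z$. In that case (9) gives $D(s,t)\le\rho L-C+2z\le L$. Lemma 3 now applies.

(b) We have $\sum_iv_i\le1$, and $v_iL\le u_iL+1/n$ for $L\le n$. The vectors $\mathbf a$ and $\mathbf b$ have period $q$. The argument of (a), with $z=C/2$, therefore needs a union bound over one period only. The failure probability is at most

$$q\big(2F(C/2)+nG(\mathbf u,\mathbf c^\downarrow)\big)\le2n^3P(\mathbf u,\mathbf c^\downarrow)/\delta.\qquad■$$

*Remark 2:* Every $n$-perturbation satisfies the hypothesis of Theorem 2. Such a network is immortal if its margin exceeds $2n^3P(\mathbf u,\mathbf c^\downarrow)$. Outside an event of probability $60/n$, it is mortal if its margin is below $P(\mathbf u,\mathbf c^\uparrow)/(5\Gamma)$. The two capacity vectors differ by at most 15 pulses over the whole network.

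### B. Solution for the worst-case network

Let $\Lambda(\theta)=\ln(\sinh\theta/\theta)$, the logarithmic moment generating function of the uniform law on $[-1,1]$. For $1\le c<2$, write $\beta=c-1$, and let $\theta\ge0$ solve $\Lambda'(\theta)=\beta$. Then $I(c)=\theta\beta-\Lambda(\theta)$. The function $I$ increases continuously and strictly from $I(1)=0$ to $I(2):=\infty$.

**Lemma 4:** Let $X$ be a sum of $k$ independent uniform variables on $[-1,1]$. For every real $y$,

$$\Pr(X>k\beta+y)\le e^{-kI(c)-\theta y},\qquad\text{and}\qquad\theta\beta\ge2I(c). \tag{10}$$

Moreover, for each $c_0<2$ there is $\gamma>0$ such that, for all large $N$ and all $c\in[1,c_0]$,

$$F(Nc/2+7)\ge\gamma N^{-1/2}e^{-NI(c)}. \tag{11}$$

*Proof:* The first inequality is Chernoff's bound. For the second, put $g_j=\theta^2/(\pi j)^2$. The product formula for $\sinh$ gives

$$\Lambda(\theta)=\sum_{j\ge1}\ln(1+g_j)\ge\sum_{j\ge1}\frac{g_j}{1+g_j}=\frac{\theta\Lambda'(\theta)}2=\frac{\theta\beta}2 .$$

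For (11), take $k=N$ and $Z=X-N\beta$. Exponential tilting by $\theta$ gives

$$F(Nc/2+7)=e^{-NI(c)}\,\mathbb E_\theta\big[e^{-\theta Z};\,Z>14\big].$$

Under the tilted law, $Z$ is a centered sum of independent bounded variables. For $c\le c_0$, the parameter $\theta$ is bounded and their variance is bounded away from zero. By the Berry–Esseen theorem, there is $M=M(c_0)$ with $\Pr_\theta(14<Z\le M)\ge N^{-1/2}$ for large $N$. This proves (11). ■

**Theorem 3:** For all $m\ge1$ and $1\le c<2$,

$$\delta^*(m,c)\le66\,m^4e^{-mI(c)}. \tag{12}$$

For each $c_0<2$ and all sufficiently large $m$, uniformly in $c\in[1,c_0]$,

$$\delta^*(m,c)\ge m^{-10}e^{-mI(c)}. \tag{13}$$

*Proof:* Write $I=I(c)$. For (12), take a network with $1/m\ge u_1\ge\dots\ge u_N$ and margin $\delta>66m^4e^{-mI}$. Since $\delta<1$, we have $mI\ge1$. We may reduce all capacities to $c$.

To avoid any dependence on $N$, we round smaller loads on finer grids. Put

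$$q=m\lceil2/(m\delta)\rceil,\qquad q_k=4^{\lfloor\log_2k\rfloor}q,\qquad v_k=\lceil q_ku_k\rceil/q_k.$$

Then $q\le3m/\delta$ and $q_k\le k^2q$. The grids are nested and contain $1/m$, so $1/m\ge v_1\ge\dots\ge v_N$. Also $\sum_k1/q_k\le2/q\le\delta$, so $\sum_kv_k\le1$.

The sums $X_k(t)=\sum_{i\le k}(2a_i(t)-1)$ and $Y_k(s)=\sum_{i\le k}(2b_i(s)-1)$ have period $q_k$. By (10), each value exceeds $\beta\max\{k,m\}$ with probability at most $e^{-I\max\{k,m\}}$. The probability that any value does so is at most

$$2qe^{-mI}\Big(m^3+\sum_{j\ge1}(m+j)^2e^{-j/m}\Big)\le22qm^3e^{-mI}<1.$$

Here the series was bounded by $\int_0^\infty(2m+y)^2e^{-y/m}dy=10m^3$.

Fix offsets $U_i$ for which no value does so. For an interval of length $L$, the active nodes are $1,\dots,k$ for some $k$. If $k=0$, then $D(s,t)=0$. Otherwise (9) gives

$$D(s,t)=L\sum_{i\le k}v_i-k\beta+\frac{X_k(t)+Y_k(s)}2\le L\sum_{i\le k}v_i+\beta(m-k)^+.$$

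For $k\ge m$, this is at most $L$. For $1\le k<m$, we have $\beta<v_1L\le L/m$, so it is at most $Lk/m+L(m-k)/m=L$. By Lemma 3 the network is immortal, which proves (12).

For (13), take $N=m+1$, $n=4N$, $\rho=1-m^{-10}e^{-mI}$, $\bar u_i=\rho/N$ and $c_i=c$. The $n$-perturbation has $u_i\le1/N+n^{-3}\le1/m$. By (11), for large $m$,

$$\frac{P^\uparrow}{5\Gamma}\ge\frac{\gamma N^{-1/2}e^{-NI}}{5(8N)^9}\ge m^{-10}e^{-mI}.$$

By Theorem 1(b), the perturbed network is mortal with probability at least $1-60/n>0$. ■

*Remark 3:* As $c\downarrow1$, we have $I(c)\sim\frac32(c-1)^2$. Hence, for $\ln m\ll\ln(1/\delta)\ll m$, the least capacity that guarantees immortality at margin $\delta$ is

$$1+(1+o(1))\sqrt{\frac{2\ln(1/\delta)}{3m}}.$$

*Remark 4:* The GBC algorithm of [1], which always charges the node with the smallest $e_i/u_i$, does not attain this tradeoff. Fix $1<c<2$ and $c/2<\rho<1$, and give every node capacity $c$. Give node 1 load $2u$ and the other nodes load $u=\rho/(N+1)$. Since $e_1/u_1\le c/(2u)$ at all times, GBC charges no other node before time $c/(2u)$. All $N-1$ other nodes need a pulse by slot $c/u$, and $c/(2u)+1<N-1$ for large $N$. Thus GBC fails within $O(N)$ slots, although the network is immortal by (12).

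### C. Maximum lifetime near energy balance

**Theorem 4:** Fix $1<c<2$ and $1\le\kappa<2$. Consider a sequence of networks with $N\to\infty$, all capacities equal to $c$, and $\max_i\bar u_i\le\kappa\min_i\bar u_i$. Suppose that $\varepsilon=|\rho-1|\le N^{-10}$ and that $N^{-1}\ln(1/\varepsilon)\to r\in[0,\infty]$, where $\ln(1/0)=\infty$. Let $c^*\in[1,2]$ solve $I(c^*)=r$. Then the $n$-perturbations with $n=8N$ satisfy the following.

(a) If $c<c^*$, then $N^{-2}e^{NI(c)}\le T^*\le N^{10}e^{NI(c)}$ with probability tending to one.

(b) If $c>c^*$ and $\rho<1$, then $T^*=\infty$ for all large $N$.

(c) If $c>c^*$ and $\rho>1$, then $(\rho-1)T^*/N\to c-c^*$ in probability.

In each case, Algorithm 1 attains the lower bound with probability tending to one.

*Proof:* For large $N$, the perturbed loads are within a factor two of each other, and $\varepsilon n\le1$. We first show that

$$G(\mathbf u,\mathbf c)\le2e^\theta e^{-NI(c)}. \tag{14}$$

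Take $\mathbf v=\mathbf u$ and an interval of length $L\le n$ with $k$ active nodes. We may assume $k\ge1$. Then every inactive node has $u_iL>\beta/2$. By (9),

$$D(s,t)\le L+1-(N-k)\beta/2-k\beta+(X+Y)/2,$$

where each of $X$ and $Y$ is a sum of $k$ independent uniform variables on $[-1,1]$. If $D(s,t)>L$, one of them exceeds $k\beta+(N-k)\beta/2-1$. Both parts of (10) now give (14). The same bound holds with any fixed $c'\in(1,2)$ in place of $c$, and $G$ is nonincreasing in the capacities.

(a) Here $I(c)<r$. Use Theorem 2(a) with $z=(C-1)/2$ and $T=\lceil N^{-2}e^{NI(c)}\rceil$. Its hypothesis holds because $\varepsilon T\to0$. By (10) and (14), the failure probability is $O(1/N)$. Conversely, (11) gives $5\Gamma/P^\uparrow\le N^{10}e^{NI(c)}\le1/\varepsilon$ for large $N$, so Theorem 1(b) applies.

(b) Fix $c'\in(c^*,c)$. By (10) and (14), $P(\mathbf u,\mathbf c^\downarrow)=O(e^{-NI(c')})$. Since $I(c')>r$, the failure probability in Theorem 2(b) tends to zero.

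(c) Fix $c'\in(c^*,c)$. Use Theorem 2(a) with $z=Nc'/2$ and $T=\lfloor N(c-c')/\varepsilon\rfloor$. The failure probability is at most $e^{N(r-I(c')+o(1))}$, which tends to zero.

For the converse, fix $c''\in(1,c^*)$ if $r>0$, and put $c''=1$ if $r=0$. Let $z=Nc''/2$. Then $\varepsilon\Gamma/F(z)\to0$. This follows from (11) in the first case, and from $F(z)=1/2$ and $\varepsilon\le N^{-10}$ in the second. Theorem 1(a) gives $\varepsilon T^*\le N(c-c'')+9+o(1)$ with probability tending to one. Finally, let $c'$ and $c''$ tend to $c^*$. ■

*Remark 5:* In case (c), the energy balance bound of [1, Proposition 2] is asymptotic to $Nc/(\rho-1)$. Theorem 4 shows that $c^*$ pulses of each battery, and always at least one, contribute nothing to the leading term of the lifetime.

## V. NUMERICAL RESULTS

The table evaluates the sufficient margin (12), using $c=1+\coth\theta-1/\theta$. The entries are rounded values of the formula, not simulation results.

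| $\theta$ | $c$ | $I(c)$ | $m=50$ | $m=200$ |
|---|---|---|---|---|
| 1 | 1.313 | 0.152 | exceeds 1 | $7\times10^{-3}$ |
| 2 | 1.537 | 0.479 | $2\times10^{-2}$ | $2\times10^{-31}$ |
| 4 | 1.751 | 1.082 | $1\times10^{-15}$ | $1\times10^{-83}$ |

The polynomial factor makes the bound uninformative when $mI(c)$ is small. When every node has a small load, however, half a pulse of storage beyond the first removes almost all need for extra transmit power.

## VI. CONCLUSIONS AND FUTURE WORKS

We determined the exact exponential rate at which storage replaces power in a single-beam WSN whose batteries hold between one and two pulses. For most networks with comparable loads near energy balance, the same rate function gives the maximum lifetime. The obstruction is that the fractional parts of the battery levels rotate on a torus, and can be steered only by wasting energy.

The polynomial factor in Theorem 3 remains open, and it matters when $c-1=O(\sqrt{\log m/m})$. The analysis also relies on constant pulse sizes. Random channels, and several base stations with different efficiencies, need further ideas.
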